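\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}

\title{A Sharp Junction Criterion for $\ell_1/\ell_p^q$ Image Recovery\\ from Finitely Many Radial Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the $\ell_1/\ell_p^q$ gradient model recovers a piecewise constant image, at infinite resolution, from its Fourier transform on finitely many radial lines.
To each junction of edges we attach a number $\gamma$, computed from its angles, the contrasts and $(p,q)$.
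In an explicit parameter range, if $\gamma<1$ at every junction, then finitely many lines make the image the unique global minimizer, and recovery is stable under noise.
If $\gamma>1$ at one unsaturated junction, then no finite set of lines in general position suffices.
The result covers polygonal images with arbitrary junctions, and curved images with corners, occlusions and crossings.
Every such image, including the Shepp--Logan phantom, is recovered for suitable $(p,q)$.
For an image with equal contrasts and orthogonal crossings, the transition occurs exactly at $q=1-1/\sqrt2$.
\end{abstract}

\section{Introduction}

Radial magnetic resonance imaging (MRI) seeks an image $u_0$ from the values of its Fourier transform on a few lines $\R\theta$, $\theta\in\Theta$. These data are equivalent to the projections $R_\theta u_0(t)=\int_{x\cdot\theta=t}u_0$. The standard reconstruction minimizes the total variation (TV) \cite{ROF}:
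\begin{equation}\label{prob:tv}
\operatorname{minimize}\quad \|Du\|_1\quad\operatorname{subject\ to}\quad R_\theta u=R_\theta u_0\ \ (\theta\in\Theta).
\end{equation}
Cand\`es, Romberg and Tao \cite{CRT} observed that a discrete version of \eqref{prob:tv} reproduces the Shepp--Logan phantom from 22 lines. Nonconvex penalties \cite{Chartrand} and ratios of norms \cite{Rahimi,WangGrad} need fewer lines in experiments. Recently, Zhao, Hu and Wang \cite{ZHW} proposed the model
\begin{equation}\label{prob:main}
\operatorname{minimize}\quad F(u):=\frac{\|Du\|_1}{\|Du\|_p^q}\quad\operatorname{subject\ to}\quad R_\theta u=R_\theta u_0\ \ (\theta\in\Theta),\quad 0\le u\le1,
\end{equation}
where $p>1$ and $0<q\le1$. With five lines on a $256\times256$ grid they report a relative error of $0.15\%$, against $53.86\%$ for the $\ell_1$ model. Two kinds of theory bear on such experiments.

\begin{enumerate}
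\item[(a)] Discrete guarantees. The restricted isometry property (RIP) gives stable recovery for TV \cite{NW} and for $\ell_1/\ell_p^q$ \cite{ZHW}. These results do not cover a fixed set of radial lines. Moreover, the RIP bound in \cite{ZHW} improves as $q$ decreases toward the $\ell_1$ case, so it does not explain why the denominator helps.
\item[(b)] Continuum guarantees. Dossal, Duval and Poon \cite{DDP} recover point sources from radial lines. Low-pass Fourier data determine images whose edges are zero sets of trigonometric polynomials \cite{OJ}, and allow anisotropic TV to recover certain images with axis-parallel edges \cite{HW}. De Castro, Duval and Petit \cite{DCDP} prove stability of isotropic TV under an assumed source condition, and describe identifiability as mostly open. Four suitable projections determine a convex body among convex bodies \cite{GM}.
\end{enumerate}

We know of no earlier recovery guarantee for a ratio model from finitely many radial lines. We therefore ask which images \eqref{prob:main} recovers from a number of lines that does not depend on any resolution, and how the answer depends on $q$. Our results are the following.

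\begin{enumerate}
\item Necessary condition. We define a junction number $\gamma$ and show that recovery forces $\gamma\le1$ at every unsaturated junction (Theorem~\ref{thm:nec}).
\item Recovery guarantee. If $\gamma<1$ at all junctions, then finitely many lines give exact and stable recovery among all images of bounded variation (Theorem~\ref{thm:main}). This is the main result. No source condition is assumed.
\item Role of $q$. The criterion gives exact thresholds in $q$. It also gives images that \eqref{prob:main} recovers from finitely many lines and that TV recovers from no finite generic set of lines (Section~\ref{sec:examples}).
\end{enumerate}

The results concern global minimizers of the isotropic continuum model. The number of lines comes from a compactness argument and is not explicit. In particular, we do not prove that five lines suffice.

Section~\ref{sec:notation} collects preliminaries. Section~\ref{sec:model} formulates the model and proves the necessary condition. Section~\ref{sec:recovery} proves the recovery guarantee, Section~\ref{sec:examples} evaluates the criterion, and Section~\ref{sec:conclusion} lists open questions.

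\section{Notation and preliminaries}\label{sec:notation}

We write $x^\perp$ for the rotation of $x\in\R^2$ by $\pi/2$. The set $\Theta$ is a finite set of unit vectors, with $\theta$ and $-\theta$ identified. It is \emph{$\delta$-dense} if it meets every arc of length $\delta$.

\subsection{Functions of Bounded Variation}

For $u\in BV(\R^2)$ with jump set $J_u$ and jump $[u]$, put
\[
\|Du\|_1=|Du|(\R^2),\qquad \|Du\|_p^p=\int_{J_u}|[u]|^p\,d\mathcal H^1 .
\]
The second definition reflects the scaling of finite differences. On a grid of spacing $1/N$, edges contribute order $N$ to the sum of $p$th powers, whereas smooth regions contribute order $N^{2-p}=o(N)$.

We use the standard compactness, trace, slicing and chain rule theorems for $BV$ \cite[Chapter~3]{AFP}. The Sobolev inequality $\|f\|_{L^2}\le C\|Df\|_1$ holds on $\R^2$. It also holds on rectangles of bounded aspect ratio if $f$ vanishes on half of the rectangle. Both the supremum and the total variation of $R_\theta f$ are at most $\|Df\|_1$.

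\subsection{Variation and Discrepancy}

A $BV$ function of one variable is taken equal to the mean of its one-sided limits. For $\kappa\ge1$ let
\[
V_\kappa(f)=\sup_{t_0<\dots<t_j}\Big(\sum_i|f(t_{i+1})-f(t_i)|^\kappa\Big)^{1/\kappa}.
\]
This seminorm decreases with $\kappa$, and $V_{2\kappa}(f)^2\le2\|f\|_\infty V_\kappa(f)$. If the domain is cut into consecutive closed intervals $J$, then
\begin{equation}\label{eq:V2}
V_2(f)^2\le C\sum_J\big(\sup\nolimits_J|f|+V_1(f;J)\big)^2,
\end{equation}
because at most two increments of a partition enter or leave each $J$.

\begin{lemma}\label{lem:disc}
For $\beta\in(0,1)^d$ and $1$-periodic $f$, let $A_Nf$ be the average of $f(\cdot+j\cdot\beta)$ over $j\in\{0,\dots,N-1\}^d$. For almost every $\beta$, all $\kappa\ge1$ and all dyadic $N$,
\[
\Big\|A_Nf-\int_0^1f\Big\|_\infty\le C_{\beta,\kappa}\,N^{-d/(3\kappa)}\,V_\kappa(f;[0,1]).
\]
\end{lemma}

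\begin{proof}
Each nonconstant Fourier coefficient of the empirical measure of the points $j\cdot\beta\bmod1$ has mean square $N^{-d}$ in $\beta$. By the Erd\H os--Tur\'an inequality \cite[Chapter~2]{KN}, the discrepancy $\Delta_N$ has mean $O(N^{-d/2}\log N)$. The Borel--Cantelli lemma gives $\Delta_N=O(N^{-d/3})$ for almost every $\beta$. The monotone coupling with Lebesgue measure moves points by at most $\Delta_N$. Hence the error is at most $\int_0^1\operatorname{osc}(f;[t-\Delta_N,t+\Delta_N])\,dt$, which is at most $C\Delta_N^{1/\kappa}V_\kappa(f)$ by H\"older's inequality.
\end{proof}

\section{The $\ell_1/\ell_p^q$ Model at Junctions}\label{sec:model}

\subsection{Problem Formulation}

Fix a disc, and let $\mathcal U$ be the set of $u\in BV(\R^2)$ that vanish outside it and satisfy $0\le u\le1$. We pose \eqref{prob:main} on $\mathcal U$, with $F(u)=+\infty$ if $q>0$ and $\|Du\|_p=0$. For $q=0$ we set $F(u)=\|Du\|_1$.

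\begin{definition}[Phantom]
A nonzero $u_0\in\mathcal U$ is a \emph{phantom} if it is locally constant off a finite union $\Gamma$ of compact embedded $C^\infty$ arcs, called \emph{edges}, with the following properties. Edges meet only at their endpoints, called \emph{vertices}. The outgoing unit tangents $\tau_e$ at each vertex are distinct. Across each edge $e$, the image increases by $c_e>0$ in the direction of the unit normal $\nu_e$.

A vertex is \emph{simple} if no open half-plane bounded by a line through the origin contains three of its vectors $\tau_e$.
\end{definition}

Closed curves are included by inserting vertices. Corners, T-junctions and transversal crossings of two curves are simple. A line is \emph{transversal} if it is tangent to no edge at any common point. Transversal lines form an open set, and each meets $\Gamma$ finitely often. By Sard's theorem, almost every line through a given point is transversal.

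Define
\begin{equation}\label{eq:weights}
\lambda=\frac qp\,\frac{\|Du_0\|_1}{\|Du_0\|_p^p},\qquad w_e=1-\lambda p\,c_e^{p-1}.
\end{equation}
The weights $w_e$ are the continuum form of the linearization behind the stationarity equivalence in \cite[Theorem~3.1]{ZHW}.

\begin{definition}[Junction number]\label{def:gamma}
At a vertex $x_0$, let $\mathcal T=\{\pm\tau_e\}$ and $\sigma_e=\nu_e(x_0)\cdot\tau_e^\perp\in\{\pm1\}$. For $g:\mathcal T\to\R$, define
\[
Y_g(t\tau)=\tfrac t2\big(g(\tau)-g(-\tau)\big)\qquad(t\ge0,\ \tau\in\mathcal T).
\]
Then $\gamma(x_0)$ is the least $\gamma$ for which some $g:\mathcal T\to[-\gamma,\gamma]$ satisfies $g(\tau_e)=\sigma_ew_e$ for all edges at $x_0$ and makes $Y_g$ $\gamma$-Lipschitz for the Euclidean distance.
\end{definition}

This is a convex problem with at most one unknown per edge.

\subsection{A Necessary Condition}

Call a vertex \emph{unsaturated} if all adjacent values of $u_0$ lie in $(0,1)$.

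\begin{theorem}[Junction Obstruction]\label{thm:nec}
Let $p>1$ and $0\le q\le1$. Let $x_0$ be an unsaturated vertex of a phantom $u_0$, and suppose that $\theta\cdot\tau_e\ne0$ for all $\theta\in\Theta$ and all edges $e$ at $x_0$. If $u_0$ solves \eqref{prob:main}, then $\gamma(x_0)\le1$. If, in addition, $q=0$ and two edges have the same normal at $x_0$, then no third edge ends at $x_0$.
\end{theorem}

\begin{proof}
Take $x_0=0$ and a small ball $B$ around it. Consider bounded $h\in W^{1,1}(B\setminus\Gamma)$, compactly supported in $B$, with $R_\theta h=0$ for all $\theta\in\Theta$. Then $u_0\pm th$ is feasible for small $t$. The right derivative of $\ln F(u_0+th)$ at $t=0$ is
\[
\|Du_0\|_1^{-1}\Big(\int|\nabla h|+\sum_ew_e\int_e[h]\Big),
\]
where jumps are taken in the direction $\nu_e$. Minimality and the Hahn--Banach theorem give a field $z$ with $|z|\le1$ such that, for all these $h$,
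\begin{equation}\label{eq:dual}
\int z\cdot\nabla h+\sum_ew_e\int_e[h]=0 .
\end{equation}

Let $L=|\Theta|$ and $P=\prod_{\theta\in\Theta}(\theta^\perp\cdot\nabla)$. We use two families of test functions. The first is $h=P\zeta$ with $\zeta\in C_c^\infty$. The second is $h=P(\zeta n_+^L)$, where $n$ is the signed distance to an edge and $\zeta$ is supported near an interior point of that edge.

The field $z(2^{-t}x)$ satisfies \eqref{eq:dual} for the dilated edges, which converge locally smoothly to the rays $\R_+\tau_e$. Let $\bar z$ be a weak-$*$ limit point of $N^{-1}\int_N^{2N}z(2^{-t}x)\,dt$ as $N\to\infty$. Then $|\bar z|\le1$, the field $\bar z$ is homogeneous of degree $0$, and it satisfies \eqref{eq:dual} for both families, with rays in place of edges.

The first family gives $P\dv\bar z=0$. The Fourier transform of $\dv\bar z$ is homogeneous of degree $-1$ and is annihilated by a product of distinct linear forms. Off the origin, it is therefore a combination of the length measures on the $2L$ rays $\pm\R_+\theta$. No nonzero distribution supported at the origin has degree $-1$. Hence
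\[
\dv\bar z=\sum_{\theta\in\Theta}\Big(A_\theta\,\delta(x\cdot\theta)+B_\theta\,\mathrm{p.v.}\frac1{x\cdot\theta}\Big).
\]
If $z_1(\vartheta)$ and $z_2(\vartheta)$ are the radial and angular components of $\bar z$, then $|x|\dv\bar z=z_1+z_2'$. Both components are bounded, so every $B_\theta$ vanishes. Thus $\dv\bar z$ is even. It vanishes near the directions in $\mathcal T$, and $z_2$ is Lipschitz there.

Put $g=z_2|_{\mathcal T}$, so that $|g|\le1$. For the second family, $[h]=L!\,\zeta\prod_\theta(\theta^\perp\cdot\nu_e)$, and the product is nonzero. Integration by parts in \eqref{eq:dual} gives $g(\tau_e)=\sigma_ew_e$. The even part of $\bar z$ is divergence free, so it equals $(\nabla Y)^\perp$ for a $1$-Lipschitz function $Y$ with $Y(0)=0$. The radial derivative of $Y$ is $(z_2(\vartheta)-z_2(\vartheta+\pi))/2$. Hence $Y$ extends $Y_g$, and $\gamma(x_0)\le1$.

For the last claim, all weights equal $1$. Write the common normal as $\tau^\perp$. Then $Y(t\tau)=t$ for all real $t$. Letting $t\to\pm\infty$ in $|Y(x)-t|\le|x-t\tau|$ gives $Y(x)=x\cdot\tau$. The even part of $\bar z$ is thus the unit vector $\tau^\perp$, which forces $\bar z=\tau^\perp$. A third edge would satisfy $\tau^\perp\cdot\nu_e=1$, contrary to the distinctness of the tangents.
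\end{proof}

\section{Recovery Analysis}\label{sec:recovery}

We now show that the junctions are the only obstruction.

\begin{theorem}[Recovery from Finitely Many Lines]\label{thm:main}
Let $u_0$ be a phantom, $p>1$ and $0<q\le1$. Assume that
\begin{equation}\label{eq:hyp}
\lambda<\frac2{p+1}\qquad\text{and}\qquad\gamma(x_0)<1\ \text{ at every vertex }x_0 .
\end{equation}
Then the bound
\begin{equation}\label{eq:bound}
\|u-u_0\|_{L^1}\le C\Big(\big(F(u)-F(u_0)\big)_++\max_{\theta\in\Theta}\|R_\theta(u-u_0)\|_{L^1}^{1/2}\Big)\qquad\text{for all }u\in\mathcal U
\end{equation}
holds in each of the following situations.
\begin{enumerate}
\item[(a)] Either all edges are segments, or all vertices are simple and no edge contains an arc of an ellipse, parabola or hyperbola. Then there are $\delta,C>0$ such that \eqref{eq:bound} holds for every $\delta$-dense $\Theta$.
\item[(b)] All vertices are simple, and $\theta_1,\theta_2,\dots$ are independent and uniformly distributed. Then almost surely there are $L,C<\infty$ such that \eqref{eq:bound} holds for $\Theta=\{\theta_1,\dots,\theta_L\}$.
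\end{enumerate}
In particular, $u_0$ is the unique solution of \eqref{prob:main}.
\end{theorem}

If each projection is observed with $L^1$ error at most $\varepsilon$, then \eqref{eq:bound} gives error $O(\sqrt\varepsilon)$ for every $u$ that fits the data to that accuracy and has $F(u)\le F(u_0)$.

The proof assigns to a competitor a length $r$ at which its variation away from $\Gamma$ is about $Kr$, with $K$ large. Rearranging edges and junctions at scale $r$ saves at most $Cr$. The projections force the competitor to be close to $u_0$ on every ball of radius $r$. The condition $\gamma<1$ then shows that the variation away from $\Gamma$ costs at least $cKr$.

Several tools have precedents. Chord involutions and the special role of conics appear in \cite{GM} and in work on Heisenberg uniqueness pairs \cite{JK,GJ}. The triangle identity in Lemma~\ref{lem:tame} is a real form of Segre's lemma of tangents \cite{Segre}. The choice of good slices in Section~\ref{sec:final} is a density argument in the spirit of \cite{DCL}.

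\subsection{A Concave Cost and a Calibration}

Put $\varphi(t)=t-\lambda t^p$, so that $w_e=\varphi'(c_e)$. Define the measure
\[
\Phi(u;B)=|Du|(B)-\lambda\int_{J_u\cap B}|[u]|^p\,d\mathcal H^1,
\]
with total mass $\Phi(u)$. By \eqref{eq:hyp}, $\varphi$ is $1$-Lipschitz on $[0,1]$, $\lambda<1$, and $(1-\lambda)|Du|\le\Phi(u;\cdot)\le|Du|$.

Suppose that $F(u)\le F(u_0)+\eta$ with $0\le\eta\le1$. Then $\|Du\|_1\le C$, since $\|Du\|_p^p\le\|Du\|_1$ and $q<p$. Bounding $t^{q/p}$ by its tangent at $\|Du_0\|_p^p$ gives
\begin{equation}\label{eq:reduce}
\Phi(u)\le\Phi(u_0)+C\eta .
\end{equation}

\begin{lemma}\label{lem:1d}
Let $f$ be a $[0,1]$-valued function on an interval, with total variation $V$, largest jump $j$, and end values differing by $\Delta\ge0$. Then, with $c=c(\lambda,p)>0$,
\[
\Phi_1(f):=V-\lambda\sum|[f]|^p\ge\varphi(\Delta)+c\,\Delta^{p-1}(V-j).
\]
\end{lemma}

\begin{proof}
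If $j\le\Delta$, then
\[
\Phi_1(f)\ge(1-\lambda j^{p-1})V\ge\varphi(\Delta)+\lambda\Delta(\Delta^{p-1}-j^{p-1})+(1-\lambda)(V-\Delta),
\]
and $\Delta(\Delta^{p-1}-j^{p-1})\ge\min\{1,p-1\}\Delta^{p-1}(\Delta-j)$. If $j>\Delta$, then $V-j\ge j-\Delta$, so
\[
\Phi_1(f)\ge\varphi(j)+(1-\lambda)(V-j)\ge\varphi(\Delta)+\big(1-\lambda-(\lambda p-1)_+\big)(V-j).
\]
The last coefficient is positive by \eqref{eq:hyp}.
\end{proof}

Near an edge $e$ we use normal coordinates $x=y(s)+n\nu_e(s)$, where $s\in[0,|e|]$ is arc length. For large $\Lambda$, the rhombi $\mathcal R_e=\{\Lambda|n|\le\min(s,|e|-s)\}$ are embedded and meet only at vertices, and $\dist(\cdot,\Gamma)=|n|$ on them.

\begin{lemma}\label{lem:field}
There are $\gamma'<1$, a large $\Lambda$, and a field $z$, smooth off the vertices, with $|z|\le\gamma'$ and $z=w_e\nabla n$ on $\mathcal R_e$. Its divergence is the sum of a bounded function and one term
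\[
\psi(x)=\psi_0(\vartheta)/|x-x_0|
\]
for each vertex $x_0$. Here $\vartheta$ is the polar angle at $x_0$, the function $\psi_0$ is smooth and $\pi$-periodic, and $\psi$ is bounded on $\bigcup_e\mathcal R_e$.
\end{lemma}

\begin{proof}
Take $x_0=0$ and an optimal $g$ in Definition~\ref{def:gamma}. On a narrow cone around each $\tau\in\mathcal T$, set $Y(x)=Y_g(\tau)\,x\cdot\tau$. For narrow enough cones, $Y$ is $\gamma_1$-Lipschitz on their union for some $\gamma_1<1$. Extend it by $\inf_y\{Y(y)+\gamma_1|x-y|\}$ and take the odd part. Then average over small rotations with a smooth even kernel, and multiply by a constant close to $1$ to restore the values on narrower cones. The resulting $Y$ is homogeneous of degree $1$ and smooth off $0$, with $\sup|\nabla Y|<1$.

Choose angular cutoffs $0\le\chi_\tau\le1$ in the narrower cones, equal to $1$ near $\tau$, with $\chi_{-\tau}(-x)=\chi_\tau(x)$. Set
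\[
z^0=(\nabla Y)^\perp+\sum_{\tau\in\mathcal T}\chi_\tau\,\frac{g(\tau)+g(-\tau)}2\,\tau^\perp .
\]
The first term is divergence free and the second is odd, so $\psi=\dv z^0$ is even. In the cone around $\tau$ we have $z^0=\big((1-\chi_\tau)Y_g(\tau)+\chi_\tau g(\tau)\big)\tau^\perp$. Hence $\sup|z^0|<1$. Near the ray $\R_+\tau_e$ we have $z^0=w_e\nu_e(0)$ and $\psi=0$.

Near that ray, add $w_e(\nabla n-\nu_e(0))$ times a further angular cutoff. This correction is Lipschitz and of size $O(|x|)$. Finally, use a partition of unity to join these fields on small balls around the vertices to $w_e\nabla n$ along the edges and to $0$ elsewhere, and take $\Lambda$ large.
\end{proof}

\subsection{The Critical Scale}

Suppose that Theorem~\ref{thm:main} fails. In case (b), we fix a dense realization outside the null set described in the proof of Lemma~\ref{lem:tame}, and let $\Theta_k$ consist of its first $k$ terms. In either case there are $\delta_k$-dense sets $\Theta_k$ with $\delta_k\to0$, and $u_k\in\mathcal U$ with $h_k=u_k-u_0\ne0$, such that the bracket $\eta_k$ in \eqref{eq:bound} is $o(\|h_k\|_{L^1})$.

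We usually omit the index $k$ and pass to subsequences freely. Fix $K\ge1$, to be chosen at the end. Constants $C,c>0$ are independent of $k$ and $K$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$ and may depend on all fixed choices.

For small $t$, let $S_e(t)=\{\Lambda t<s<|e|-\Lambda t,\ |n|\le t\}$ and $S(t)=\bigcup_eS_e(t)$. In these strips we compute with the flat metric $ds^2+dn^2$. Since $\|Du\|_1\le C$, this changes total energies by at most $Ct$. Integrals in $s$ run over all strips unless stated otherwise. Using outer traces, define
\[
\tr(s)=|h(s,t)|+|h(s,-t)|,\qquad X(s)=\Phi_1\big(u(s,\cdot)|_{[-t,t]}\big)-\varphi(c_e)+2\tr(s).
\]
Lemma~\ref{lem:1d} gives $X\ge\tr$. Let $(\nu^s,\nu^n)$ be the direction of $Du$ in normal coordinates. Slicing gives $\int_{S(t)}|\nu^n|\,d\Phi(u)=\int\Phi_1(u(s,\cdot))\,ds$. Therefore \eqref{eq:reduce} yields
\begin{equation}\label{eq:slice}
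\Phi(u;\R^2\setminus S(t))+\int_{S(t)}(1-|\nu^n|)\,d\Phi(u)+\int X\,ds\le C(t+\eta)+2\int\tr\,ds .
\end{equation}

Let $E(t)=|Du|(\{\dist(\cdot,\Gamma)>t\})$. Choose $r'>0$ with $\eta=o(r')$ and $r'=o(\|h\|_{L^1})$, and put
\[
r=\max\big\{r',\ \inf\{t>0:E(t)\le Kt\}\big\}.
\]
Since $E$ is nonincreasing and right continuous,
\begin{equation}\label{eq:data}
E(r)\le Kr,\qquad\eta=o(r),\qquad\max_{\theta\in\Theta_k}\|R_\theta h\|_{L^1}=o(r^2).
\end{equation}
From now on, $S_e$, $S$, $\tr$ and $X$ refer to $t=r$. Write
\[
b_e=h\mathbf 1_{S_e},\qquad b=\sum_eb_e,\qquad a=h-b,\qquad m(s)=\frac1r\int_{-r}^rb_e(s,n)\,dn .
\]
The function $m$ measures the displacement of the edge in units of $r$. It satisfies $|m|\le2$, and we also regard it as a function on $\Gamma$. Partition each strip into boxes $Q=I\times[-r,r]$ with $r\le|I|\le2r$, and put $\omega_Q=|D_sb_e|(\overline Q)/r$. The variation of $m$ on $\overline I$ is at most $\omega_Q$.

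\begin{lemma}\label{lem:apriori}
We have $r\to0$, and for large $k$:
\begin{enumerate}
\item[(i)] $E(r/2)>Kr/2$, \ $\|h\|_{L^1}\le Cr$, \ and $\int\tr\,ds\le CKr$;
\item[(ii)] $\|Da\|_1+\int X\,ds+\max_Q|Du|(\overline Q)=O(r)$, \ and $\sum_Q\omega_Q^2=O(1)$;
\item[(iii)] $m\to0$ weakly on each edge, and $r^{-1}\int_{-r}^r|h(s,n)|\,dn\le|m(s)|+CX(s)$ on each strip.
\end{enumerate}
\end{lemma}

\begin{proof}
The functions $h$ are bounded in $BV$. Every $L^1$ limit point has zero Fourier transform, because $\delta_k\to0$. So $h\to0$ in $L^1$. Given $t_1>0$ and a small $t_0<t_1$, choose $t\in(t_0/2,t_0)$, depending on $k$, for which the traces in \eqref{eq:slice} tend to zero. Then $\limsup E(t_1)\le Ct_0$. Hence $E(t_1)\to0$ for every $t_1>0$, and $r\to0$.

Put $\bar r=E(r)+\|h\|_{L^1}+r$. The triangles $\mathcal R_e\cap\{\pm n>r\}$ have fixed shape and size bounded below. The trace inequality on them gives $\int\tr\,ds\le C\bar r$. By \eqref{eq:slice}, $\|Da\|_1\le C\bar r$.

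Along a subsequence, $a/\bar r$ converges in $L^1$ and $b/\bar r$ converges weakly to a measure on $\Gamma$. By \eqref{eq:data}, the sum of the limits has zero Fourier transform. The limits are mutually singular, so both vanish. Since $\bar r\le(K+C)r+\|a\|_{L^1}$, we obtain $\bar r\le CKr$, then $\|a\|_{L^1}=o(r)$, and then $\|h\|_{L^1}\le Cr$. We also obtain $m\to0$ weakly. As $r'=o(\|h\|_{L^1})$, we have $r>r'$ for large $k$. Thus $E(r/2)>Kr/2$, which proves (i).

The left side of \eqref{eq:slice} is now $O(r)$. This gives the first bound in (ii), since $\Phi(u;Q)\le\int_I(\varphi(c_e)+X)\,ds+\int_Q(1-|\nu^n|)\,d\Phi(u)$. The second follows from $(\nu^s)^2\le2(1-|\nu^n|)$ and the Cauchy--Schwarz inequality on each box. The ends of the strips add only $O(1)$.

The inequality in (iii) is trivial if $X(s)\ge c_e/2$. Otherwise the end values of the slice differ by at least $c_e/2$, and Lemma~\ref{lem:1d} gives $V-j\le CX(s)$. The slice is then uniformly within $CX(s)$ of a single step from the lower value of $u_0$ to the upper one. So $h(s,\cdot)$ is within $CX(s)$ of a function of constant sign.
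\end{proof}

We next record how a strip enters a projection. Extend each edge slightly, with $m=0$ on the extension. Suppose that the line $x\cdot\theta=t$ crosses $e$ at $y(s)$, at an angle bounded below. It crosses the curve at height $n$ at a parameter $s(t,n)=s+O(r)$. This crossing contributes
\begin{equation}\label{eq:cross}
\frac1r\int_{-r}^r\frac{b_e(s(t,n),n)}{|y'(s(t,n))\cdot\theta|}\,dn=\frac{m(s)}{|y'(s)\cdot\theta|}+\err(t)
\end{equation}
to $R_\theta b(t)/r$. On a $t$-interval $J$ of length $r$, slicing in the $s$ direction gives
\begin{equation}\label{eq:err}
\sup\nolimits_J|\err|+V_1(\err;J)=O\Big(r+\sum_{\dist(Q,y(s))=O(r)}\omega_Q\Big).
\end{equation}
The variation on $J$ of the main term in \eqref{eq:cross} obeys the same bound.

\subsection{Regularity of the Edge Displacement}

Weak convergence of $m$ does not exclude rapid oscillation. Call a uniformly bounded sequence of functions \emph{tame} if its $V_\kappa$ seminorms are bounded for some $\kappa\in[2,\infty)$.

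\begin{lemma}\label{lem:tame}
In either case of Theorem~\ref{thm:main}, if all vertices are simple, then $m$ is tame on each edge.
\end{lemma}

\begin{proof}
We start with two observations. First, let $\{x\cdot\theta=t_0\}$ be transversal, and choose $\theta^k\in\Theta_k$ with $\theta^k\to\theta$. Then
\begin{equation}\label{eq:sum}
t\longmapsto\sum_{y(s)\cdot\theta^k=t}\frac{m(s)}{|y'(s)\cdot\theta^k|}\qquad\text{has bounded $V_2$ near $t_0$.}
\end{equation}
Indeed, this function equals $R_{\theta^k}h/r-R_{\theta^k}a/r$ minus the error terms in \eqref{eq:cross}. The term containing $a$ has bounded $V_1$. The errors have bounded $V_2$ by \eqref{eq:V2}, \eqref{eq:err} and Lemma~\ref{lem:apriori}(ii). The same estimates bound the sum of the squared variations of $R_{\theta^k}h/r$ over consecutive intervals of length $r$. By \eqref{eq:data}, its mean absolute values on those intervals sum to $o(1)$. So \eqref{eq:V2} applies to it as well.

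Second, let $W_k$ be monotone maps of a compact interval into itself, bounded in $C^2$, with $|W_k'|\le1-c$. Then
\begin{equation}\label{eq:contract}
m\pm W_k'\,(m\circ W_k)\ \text{ tame}\quad\Longrightarrow\quad m\ \text{ tame},
\end{equation}
because $V_\kappa(m)$ is finite for each $k$ and satisfies $V_\kappa(m)\le(1-c)V_\kappa(m)+O(1)$.

Let $\Sigma\subset\Gamma$ be the compact set of points with no neighborhood in which $m$ is tame on every edge. Suppose that $\Sigma\ne\emptyset$. Almost every $\theta$ has the following three properties:
\begin{itemize}
\item $x\cdot\theta$ has a unique maximizer $y_0$ on $\Sigma$;
\item $\theta$ is not normal to an edge at a vertex or at a point of zero curvature;
\item no line normal to $\theta$ is tangent to $\Gamma$ at two points.
\end{itemize}
The first follows from the almost everywhere differentiability of the support function, and the second from Sard's theorem. For the third, the finitely many tangency points $y_i(\theta)$ are locally smooth functions of $\theta$. At a zero of $(y_i-y_j)\cdot\theta$, the derivative $(y_i-y_j)\cdot\theta^\perp$ is nonzero, so these zeros are isolated.

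Fix such a direction, and let $\ell_0$ be the supporting line at $y_0$. Lines close to $\ell_0$ meet $\Sigma$ only close to $y_0$. We show that $m$ is tame near $y_0$, which is a contradiction.

\emph{Case 1: $\ell_0$ is not tangent to $\Gamma$ at $y_0$.} Almost every sufficiently small rotation of $\ell_0$ about $y_0$ is transversal and meets $\Sigma$ only at $y_0$. For such a line, the crossings near $y_0$ give a tame contribution to \eqref{eq:sum}. Each side of the line contains at most two branches of $\Gamma$ issuing from $y_0$. If it contains one, then $m$ is tame on that branch.

If it contains two, parametrize them by arc length from $y_0$, and define $T_\theta$ by $y_2(T_\theta s)\cdot\theta=y_1(s)\cdot\theta$. Writing $m_1,m_2$ for the restrictions of $m$, we find that $m_1+T_{\theta^k}'\,(m_2\circ T_{\theta^k})$ is tame. The number $T_\theta'(0)=(\tau_1\cdot\theta)/(\tau_2\cdot\theta)$ depends injectively on the direction. Two admissible directions, suitably ordered, therefore give a map $W=T_{\tilde\theta}^{-1}\circ T_\theta$ with $W(0)=0$ and $0<W'(0)<1$. For the corresponding maps $W_k$, the sequence $m_1-W_k'(m_1\circ W_k)$ is tame. By \eqref{eq:contract}, $m_1$ is tame near $0$, and hence so is $m_2$.

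\emph{Case 2: $\ell_0$ is tangent to $\Gamma$ at $y_0$.} Let $\mathcal A$ be a short arc around $y_0$ with nonzero curvature. The line through any two points of $\mathcal A$ is transversal. Its other crossings lie in fixed neighborhoods on which $m$ is tame with a common exponent $\kappa$. Let $T_\theta$ exchange the endpoints of chords normal to $\theta$. By \eqref{eq:sum},
\begin{equation}\label{eq:chord}
m+|T_{\theta^k}'|\,(m\circ T_{\theta^k})\quad\text{has bounded $V_\kappa$ near either endpoint of such a chord.}
\end{equation}
Every other point of $\mathcal A$ is joined to $y_0$ by a chord. It therefore suffices to find one subarc on which $m$ is tame.

For a triangle with vertices $y_1,y_2,y\in\mathcal A$, the composition $W$ of the three chord maps fixes $y_1$. By \eqref{eq:chord}, $m+|W_k'|(m\circ W_k)$ is tame near $y_1$. If $|W'(y_1)|\ne1$, we orient the triangle so that $|W'(y_1)|<1$, and \eqref{eq:contract} finishes the proof.

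Suppose instead that this derivative has modulus $1$ for every triangle. Let $l_1,l_2,l_y$ be the signed distances to the three tangent lines, nonnegative on $\mathcal A$. Computing the derivatives of the chord maps gives
\[
l_1(y_2)\,l_2(y)\,l_y(y_1)=l_2(y_1)\,l_1(y)\,l_y(y_2).
\]
Let $l_0$ be the signed distance to the line through $y_1$ and $y_2$. Comparing values at $y_1,y_2,y$ shows that $l_y$ is proportional to the affine function
\[
l_1(y)\,l_2+l_2(y)\,l_1-\frac{2\,l_1(y)\,l_2(y)}{l_0(y)}\,l_0 .
\]
Its gradient is proportional to $\nabla(l_1l_2/l_0^2)(y)$. So $l_1l_2/l_0^2$ is constant on the arc between $y_1$ and $y_2$, and that arc lies on a nondegenerate conic. This can happen only in case (b).

Parametrize the conic as an affine image $\tilde y(t)$ of $(\cos t,\sin t)$, $(\cosh t,\sinh t)$ or $(t,t^2)$. The chords normal to $\theta$ satisfy $t+t'=\xi(\theta)$ for a local diffeomorphism $\xi$. Put $M(t)=m(\tilde y(t))|\tilde y'(t)|$. For a fixed direction $\theta$ of the random sequence, \eqref{eq:chord} says that $M(t)+M(\xi(\theta)-t)$ has locally bounded $V_\kappa$.

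Fix an integer $d>6\kappa$. Choose $d+2$ directions of the sequence close to the normal of one fixed chord, with values $\xi_0<\xi_1<\dots<\xi_{d+1}$. Subtracting the relations shows that each $M(t+\xi_i-\xi_0)-M(t)$ has bounded $V_\kappa$ on a common interval of length $2(\xi_{d+1}-\xi_0)$. Rescale this interval to $[0,2]$, and put
\[
\beta_i=\frac{\xi_i-\xi_0}{\xi_{d+1}-\xi_0}\qquad(1\le i\le d).
\]
The map from the directions to $\beta$ is a submersion. There are countably many finite tuples of indices, and countably many conics share an arc with $\Gamma$. Hence, outside a null set of sequences depending only on $\Gamma$, every such $\beta$ satisfies Lemma~\ref{lem:disc}.

Let $\widetilde M$ be the periodic extension of $M|_{[0,1)}$. The relation for $i=d+1$ bounds $V_\kappa(M-\widetilde M)$ on $[0,2]$. Thus each $\widetilde M(\cdot+\beta_i)-\widetilde M$ has bounded $V_\kappa$. For dyadic $N$,
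\[
A_{2N}\widetilde M-A_N\widetilde M=A_NG_N,\qquad G_N=2^{-d}\sum_{j\in\{0,1\}^d}\big(\widetilde M(\cdot+Nj\cdot\beta)-\widetilde M\big).
\]
The function $G_N$ has mean zero, and telescoping gives $V_\kappa(G_N)=O(N)$ uniformly in $k$ and $N$. By Lemma~\ref{lem:disc},
\[
V_{2\kappa}(A_NG_N)\le\big(2\|A_NG_N\|_\infty V_\kappa(A_NG_N)\big)^{1/2}=O\big(N^{1-d/(6\kappa)}\big).
\]
This is summable over dyadic $N$. For each $k$, the averages $A_N\widetilde M$ converge uniformly to a constant, and $A_1\widetilde M=\widetilde M$. Hence $V_{2\kappa}(\widetilde M)=O(1)$, and $m$ is tame on a subarc.
\end{proof}

When Lemma~\ref{lem:tame} applies, there are a subsequence and a countable set $Z\subset\Gamma$, containing the vertices, such that
\begin{equation}\label{eq:Z}
y_k\to y\in\Gamma\setminus Z\quad\Longrightarrow\quad|m(y_k)|+\sum_{\dist(Q,y_k)\le Rr}\omega_Q\to0\quad\text{for each fixed }R .
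\end{equation}
To see this, apply Helly's theorem to the increasing functions $s\mapsto V_\kappa(m;[0,s])^\kappa$. At each continuity point of their limit, $m$ is asymptotically equicontinuous, so its weak convergence to zero gives $m(y_k)\to0$. We put the discontinuity points into $Z$. We also include the atoms of a weak limit of the measures that place mass $\omega_Q^2$ at the center of each $Q$.

\subsection{Vanishing at the Critical Scale}

\begin{lemma}\label{lem:blow}
We have $\sup_x\int_{B_r(x)}|h|=o(r^2)$.
\end{lemma}

\begin{proof}
Let $x_k\to x_*$ and $H_k(x)=h(x_k+rx)$. By Lemma~\ref{lem:apriori}(ii), a subsequence converges in $L^1_{\rm loc}$ to a bounded function $H=H^a+\sum_eH^e$, where the terms are the limits of the rescaled $a$ and $b_e$. We must prove that $H=0$. The Sobolev inequality gives $H^a\in L^2$. Each nonzero $H^e$ is supported in a straight strip or half-strip, whose direction we call $v_e$.

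\emph{Step 1: $\int_{B_1(x)}|H|\to0$ as $|x|\to\infty$.} Otherwise this fails for some $H^e$. After rescaling, the measure with masses $\omega_Q^2$ and the measure $X\,ds/r$ have finite vague limits. A diagonal argument therefore gives points $y_k\in e$ with $y_k\to x_*$ such that:
\begin{itemize}
\item $r^{-2}\int_{B_{4r}(y_k)}|b_e|$ is bounded below;
\item the distance from $y_k$ to the vertices, divided by $r$, tends to infinity;
\item both measures have mass $o(1)$ in $B_{Rr}(y_k)$ for each fixed $R$.
\end{itemize}
By Lemma~\ref{lem:apriori}(iii), $\liminf|m(y_k)|>0$.

Take a transversal line $\ell$ through $x_*$ that makes a small angle $\vartheta>0$ with $e$, and let $\theta^k\in\Theta_k$ converge to its normal. By \eqref{eq:data}, the average of $R_{\theta^k}h(t)/r$ over $|t-y_k\cdot\theta^k|\le r$ is $o(1)$. By \eqref{eq:cross} and \eqref{eq:err}, the crossing near $y_k$ contributes $m(y_k)/\sin\vartheta+o(1)$. We claim that, in the limit, all other contributions are bounded independently of $\vartheta$.

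The part $a$ contributes at most $\|Da\|_1/r$. An edge at $x_*$ that is not tangent to $e$ is crossed at an angle bounded below. The strip of an edge leaving $x_*$ opposite to $e$ is missed near $x_*$, because $|y_k-x_*|/r\to\infty$. There remain the crossings away from $x_*$. If all vertices are simple, choose $\ell$ to avoid $Z\setminus\{x_*\}$. These crossings then contribute $o(1)$ by \eqref{eq:Z}. If all edges are segments, then for small $\vartheta$ the line meets no edge parallel to $e$ except at $x_*$. It meets every other edge at most once, at an angle bounded below.

This proves the claim. Letting $\vartheta\to0$ gives $m(y_k)\to0$, a contradiction.

\emph{Step 2: testing against averages of ridge functions.} Fix a nonzero $\zeta\in C_c^\infty(\R)$. Let $\mathcal I$ be a short closed arc of normals of transversal lines through $x_*$, and put
\[
f_k(\theta)=\int H_k(x)\,\zeta''(x\cdot\theta)\,dx\qquad(\theta\in\mathcal I).
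\]
By \eqref{eq:data}, $f_k=o(1)$ uniformly on $\Theta_k\cap\mathcal I$. Write $\zeta_\theta(x)=\zeta'((x-x_k)\cdot\theta/r)$. For large $k$, the support of $\zeta_\theta$ meets boundedly many boxes, and $|y'(s)\cdot\theta|$ is bounded below on them, uniformly in $\theta\in\mathcal I$. Let $\iota$ be a smooth function equal to $1/t$ on the resulting range of values $t=y'(s)\cdot\theta$. Integrating by parts, along the edges for $b$, gives
\[
f_k(\theta)=-\frac1r\int\zeta_\theta\,\theta\cdot dDa-\sum_Q\frac1r\int_Q\zeta_\theta\,\iota(y'(s)\cdot\theta)\,dD_sb_e+O(r),
\]
where the ends of each strip are assigned to its end boxes.

The variation of $\theta\mapsto\zeta_\theta(x)$ is bounded independently of $x$ and $r$. Thus the first term has bounded $V_1$, and the term indexed by $Q$ has $V_1=O(\omega_Q)$. Only boundedly many terms are nonzero at each $\theta$, so the sum over $Q$ has $V_2^2=O(\sum_Q\omega_Q^2)=O(1)$. Cutting $\mathcal I$ into arcs of length comparable to $\delta_k$, each meeting $\Theta_k$, gives $\int_{\mathcal I}f_k^2=O(\delta_k)+o(1)\to0$.

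For smooth $\chi$ supported in $\mathcal I$, put $\Psi(x)=\int\zeta''(x\cdot\theta)\chi(\theta)\,d\theta$. Since $\int\zeta''=\int t\zeta''=0$, the substitution $t=x\cdot\theta$ and Taylor's formula give $\Psi(x)=O(|x|^{-3})$ at infinity. Hence $\Psi\in L^1$ and $\int H\Psi=\lim\int f_k\chi=0$. Shifting $x_k$ by $r$ times a fixed vector shows that $H$ is orthogonal to every translate of $\Psi$.

\emph{Step 3: conclusion.} For $\rho\in C_c^\infty(\R^2)$, set $G=\prod_e(v_e\cdot\nabla)(\rho*H)$, where the product is over the edges with $H^e\ne0$. By Lemma~\ref{lem:apriori}(ii) and lower semicontinuity, the masses of $v_e\cdot DH^e$ on unit boxes are square summable. Together with $H^a\in L^2$, this gives $G\in L^2$.

By Step 2, $\widehat G\,\overline{\widehat\Psi}=0$. For $\theta\in\mathcal I$, the value $\widehat\Psi(t\theta)$ is a nonzero constant times $|t|\widehat\zeta(t)\chi(\theta)$, and $\widehat\zeta$ has isolated zeros. The interiors of the arcs $\mathcal I$ cover almost every direction, so $G=0$.

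By Step 1, all derivatives of $\rho*H$ vanish at infinity. A function that vanishes at infinity and has a zero directional derivative is zero. Removing the factors $v_e\cdot\nabla$ one at a time gives $\rho*H=0$. Since $\rho$ is arbitrary, $H=0$.
\end{proof}

\subsection{The Energy Comparison}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $z$ and $\gamma'$ be as in Lemma~\ref{lem:field}, and let $\Pi$ denote truncation to $[-2\epsilon,2\epsilon]$. Constants $C$ below are also independent of $\epsilon$. We have $\varphi(t)/t\to1$ as $t\to0$, and $\varphi(t)\ge(1-\lambda)t$. Hence there is $c_0>0$ such that $\varphi(t)\ge\gamma'\min\{t,4\epsilon\}+2c_0t$ on $[0,1]$ for all small $\epsilon$. By the chain rule,
\begin{equation}\label{eq:outside}
\Phi(u;\cdot)\ge\gamma'|D\Pi h|+2c_0|Dh|\qquad\text{on }\R^2\setminus\Gamma .
\end{equation}

\emph{Step 1: good slices.} Put $f=(|h|-\epsilon)_+$. For large $k$ and every box $Q=I\times[-r,r]$, a set of $t\in(r/4,r/2)$ of positive measure satisfies
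\begin{equation}\label{eq:good}
\int_If(s,t)^2\,ds\le\epsilon^2\,|Dh|(I\times(t,r]).
\end{equation}
Indeed, let $\mu(t)=\int_{I\times(t,r)}f^2$. By Lemma~\ref{lem:blow}, $\mu(r/4)=o(r^2)$, and $f$ vanishes on at least half of $I\times(t,r)$. The Sobolev inequality gives $\sqrt{\mu(t)}\le C|Dh|(I\times(t,r])$. If \eqref{eq:good} failed almost everywhere, then $-\mu'>c\epsilon^2\sqrt\mu$ on $(r/4,r/2)$. This would give $\sqrt{\mu(r/4)}\ge c\epsilon^2r/8$, a contradiction.

Choose such a $t=t^+$ whose slice carries no mass of $|Du|$, and choose $t^-$ in the same way on the other side. Put $Q^0=I\times[-t^-,t^+]$ and $h^\pm(s)=h(s,\pm t^\pm)$.

\emph{Step 2: a lower bound.} We use the elementary inequalities
\[
\varphi(|c_e+x|)\ge\varphi(c_e)+w_ex-Cx^2\quad(|c_e+x|\le1),\qquad h^2+|h-\Pi h|\le C\big(\epsilon|h|+f^2/\epsilon\big).
\]
Also, $\int_I(|h^+|+|h^-|)\,ds\le\int_I\tr\,ds+|Dh|(Q\setminus Q^0)$. Slicing, Lemma~\ref{lem:1d} and \eqref{eq:good} therefore give
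\[
\Phi(u;Q^0)\ge\varphi(c_e)|I|+w_e\int_I(\Pi h^+-\Pi h^-)\,ds-C\epsilon\Big(|Dh|(Q\setminus Q^0)+\int_I\tr\,ds\Big).
\]
In flat coordinates, the middle term equals $\int_{Q^0}z\cdot D\Pi h$.

Let $\mathcal G=\R^2\setminus\bigcup_QQ^0$. This set contains $\{\dist(\cdot,\Gamma)>r/2\}$, and $\mathcal G\cap\Gamma$ has length at most $Cr$. Summing over the boxes and using \eqref{eq:outside} on $\mathcal G\setminus\Gamma$, we get
\[
\Phi(u)-\Phi(u_0)\ge\int z\cdot D\Pi h+(2c_0-C\epsilon)|Dh|(\mathcal G\setminus\Gamma)-C(1+\epsilon K)r .
\]
Fix $\epsilon\le1/K$ so small that $C\epsilon\le c_0$. Lemma~\ref{lem:apriori}(i) and integration by parts yield
\begin{equation}\label{eq:lower}
\Phi(u)-\Phi(u_0)\ge-\int\Pi h\,\dv z+\Big(\frac{c_0K}2-C\Big)r .
\end{equation}

\emph{Step 3: the linear term.} The bounded part of $\dv z$ contributes at most $C\|h\|_{L^1}\le Cr$. Each singular term $\psi$ is bounded on $S$, so it contributes at most $Cr$ there. We show that the remaining integral $\int\psi\,\Pi a$ is $o(r)$.

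Let a tilde denote convolution with a smooth mollifier of radius $r$. On $B_{Rr}(x_0)$, the integral of $|\psi|\,|\Pi a-\tilde a|$ is $o(r)$ by Lemma~\ref{lem:blow}, since $|a|\le1$ and $1/|x|$ is locally integrable. Outside that ball, it is at most
\[
\frac C{Rr}\big(\|\Pi a-a\|_{L^1}+\|a-\tilde a\|_{L^1}\big)\le\frac C{Rr}\big(\epsilon^{-1}\|a\|_{L^2}^2+r\|Da\|_1\big)=\frac{O(r)}R,
\]
uniformly in $R$. Since $R$ is arbitrary, we may replace $\Pi a$ by $\tilde a$.

Because $\psi_0$ is $\pi$-periodic,
\[
\int\psi\,\tilde a=\int_0^\pi\psi_0(\vartheta)A(\vartheta)\,d\vartheta,\qquad A(\vartheta)=\int_\R\tilde a\big(x_0+t(\cos\vartheta,\sin\vartheta)\big)\,dt .
\]
We have $\sup|A|+\int_0^\pi|A'|\le2\|Da\|_1=O(r)$. Consider a compact interval of angles for which these lines are transversal. If the normal of such a line belongs to $\Theta_k$, then the integral of $\tilde h$ along it is $o(r)$ by \eqref{eq:data}. The integral of $\tilde b$ is $O(r)\|\tilde b\|_\infty$, which is $o(r)$ by Lemma~\ref{lem:blow}. So $A=o(r)$ uniformly at these angles, and the integral of $|A|$ over the interval is $o(r)+O(\delta_kr)=o(r)$. Finite unions of such intervals exhaust $[0,\pi]$ in measure. Therefore $\int\psi\,\tilde a=o(r)$.

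Combining this with \eqref{eq:reduce}, \eqref{eq:data} and \eqref{eq:lower} gives
\[
o(r)\ge\Big(\frac{c_0K}2-C\Big)r,
\]
where $C$ and $c_0$ do not depend on $K$. Choosing $K>2C/c_0$ at the outset gives a contradiction.
\end{proof}

Theorems~\ref{thm:nec} and \ref{thm:main} also hold for the subtractive objective $\|Du\|_1-\alpha\|Du\|_p$ with $\alpha=q\|Du_0\|_1/\|Du_0\|_p$. Its first variation at $u_0$ is a positive multiple of that of $F$, and the concavity of $t^{1/p}$ again gives \eqref{eq:reduce}. Thus the parameter relation that matches stationary points in \cite{ZHW} also matches the global recovery criteria.

\section{Examples}\label{sec:examples}

\subsection{Corners and Occlusions}

If no two edges at a vertex have opposite tangents, the choice $g(-\tau_e)=g(\tau_e)$ gives $Y_g=0$, so $\gamma=\max_e|w_e|$. The same formula holds at an inserted vertex of a smooth curve. It also holds at a right-angled T-junction, where we make this choice for the stem only. Since $|w_e|<1$ whenever $0<\lambda<2/(p+1)$, none of these vertices obstructs recovery.

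Consider a phantom with horizontal and vertical edges, at most three at each vertex. By Theorem~\ref{thm:main}(a), it is recovered from finitely many equally spaced lines for every sufficiently small $q>0$. Suppose that it has an unsaturated T-junction along whose bar the contrast keeps its sign. Then, by Theorem~\ref{thm:nec}, the model with $q=0$ fails for every finite set of lines that avoids the two axes.

\subsection{Crossing Edges}

Let two smooth curves cross transversally, each keeping its signed contrast. Let $w_1,w_2$ be their weights and $\vartheta$ the angle between their normals $\nu_1,\nu_2$. Then $g$ is fully prescribed, and $Y_g$ is the restriction of a linear function to two lines. Every vector is a difference of two points on these lines, so the Lipschitz constant is the norm of that linear function:
\begin{equation}\label{eq:X}
\gamma=\frac{\sqrt{w_1^2+w_2^2-2w_1w_2\cos\vartheta}}{\sin\vartheta}.
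\end{equation}
If all contrasts in the image are equal, then $w_e=1-q$, and $\gamma<1$ becomes
\[
q>1-\cos(\vartheta/2).
\]

For instance, let $u_0=0.3(\mathbf 1_{D_0}+\mathbf 1_{D_1}+\mathbf 1_{D_2})$, where the closed discs $D_1,D_2$ lie in the interior of the disc $D_0$ and their boundaries cross orthogonally. Take $p=3/2$. The bound on $\lambda$ holds for $q\le0.65$. With random lines, almost surely no finite number suffices when $q<1-1/\sqrt2$, and a finite number suffices when $1-1/\sqrt2<q\le0.65$.

\subsection{General Images and the Shepp--Logan Phantom}

\begin{corollary}\label{cor:all}
Let $u_0$ be a phantom that is polygonal or has only simple vertices. There is $q_0<1$ such that, for every $q\in(q_0,1)$ and all $p$ sufficiently close to $1$, the model \eqref{prob:main} almost surely recovers $u_0$ from finitely many random radial lines.
\end{corollary}

\begin{proof}
Setting the free values of $g$ to zero gives $\gamma\le C_\Gamma\max_e|w_e|$, where $C_\Gamma\ge1$ depends only on the angles. As $p\downarrow1$, we have $\lambda\to q$, $w_e\to1-q$ and $2/(p+1)\to1$. Thus \eqref{eq:hyp} holds with $q_0=1-1/C_\Gamma$.
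\end{proof}

The ten ellipses of the Shepp--Logan phantom \cite{SL} meet only in transversal double points, so Corollary~\ref{cor:all} applies to it. In the usual contrast-enhanced version, the circle centered at $(0,0.1)$ crosses the ellipse centered at $(0,0.35)$, with adjacent values $0.2$, $0.3$ and $0.4$. This crossing is unsaturated. By Theorem~\ref{thm:nec}, TV almost surely fails for every finite number of random lines.

The same crossing shows that the choice of $p$ matters. There $\cos(\vartheta/2)\approx0.75$. Evaluating \eqref{eq:X} numerically gives $\gamma\approx1.2$ for $(p,q)=(2,0.7)$ and $\gamma\approx1.3$ for $(p,q)=(2.5,0.9)$, the two pairs used in the MRI experiment of \cite{ZHW}. For the isotropic continuum model these pairs therefore do not give exact recovery, which is compatible with a very small error on a fixed grid. Lowering $p$ reduces the weights of faint edges and, for $q$ near $1$, removes the obstruction.

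\section{Conclusion}\label{sec:conclusion}

For the images and parameters of Theorem~\ref{thm:main}, recovery from finitely many radial lines is governed by a local number at each junction. The denominator of the $\ell_1/\ell_p^q$ model lowers the weights of existing edges, and recovery begins when these weights bring every junction number below $1$. This gives a reason to keep $q$ away from zero that RIP bounds do not detect.

Several questions remain open: an explicit bound on the number of lines, the borderline case $\gamma=1$, necessity at saturated vertices, curved images with nonsimple vertices, and the range $\lambda\ge2/(p+1)$. It is also open whether the majorization--minimization algorithm of \cite{ZHW} reaches the global minimizer.

\begin{thebibliography}{99}

\bibitem{AFP} L. Ambrosio, N. Fusco, and D. Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.

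\bibitem{CRT} E. J. Cand\`es, J. Romberg, and T. Tao, \emph{Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information}, IEEE Trans. Inform. Theory, 52 (2006), pp. 489--509.

\bibitem{Chartrand} R. Chartrand, \emph{Exact reconstruction of sparse signals via nonconvex minimization}, IEEE Signal Process. Lett., 14 (2007), pp. 707--710.

\bibitem{DCDP} Y. De Castro, V. Duval, and R. Petit, \emph{Exact recovery of the support of piecewise constant images via total variation regularization}, arXiv:2307.03709.

\bibitem{DCL} E. De Giorgi, M. Carriero, and A. Leaci, \emph{Existence theorem for a minimum problem with free discontinuity set}, Arch. Rational Mech. Anal., 108 (1989), pp. 195--218.

\bibitem{DDP} C. Dossal, V. Duval, and C. Poon, \emph{Sampling the Fourier transform along radial lines}, arXiv:1612.06752.

\bibitem{GM} R. J. Gardner and P. McMullen, \emph{On Hammer's X-ray problem}, J. London Math. Soc. (2), 21 (1980), pp. 171--175.

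\bibitem{GJ} K. Gr\"ochenig and P. Jaming, \emph{The Cram\'er--Wold theorem on quadratic surfaces and Heisenberg uniqueness pairs}, arXiv:1608.06738.

\bibitem{HW} M. Holler and B. Wirth, \emph{Exact reconstruction and reconstruction from noisy data with anisotropic total variation}, arXiv:2207.04757.

\bibitem{JK} P. Jaming and K. Kellay, \emph{A dynamical system approach to Heisenberg uniqueness pairs}, J. Anal. Math., 134 (2018), pp. 273--301.

\bibitem{KN} L. Kuipers and H. Niederreiter, \emph{Uniform Distribution of Sequences}, Wiley, 1974.

\bibitem{NW} D. Needell and R. Ward, \emph{Stable image reconstruction using total variation minimization}, arXiv:1202.6429.

\bibitem{OJ} G. Ongie and M. Jacob, \emph{Off-the-grid recovery of piecewise constant images from few Fourier samples}, arXiv:1510.00384.

\bibitem{Rahimi} Y. Rahimi, C. Wang, H. Dong, and Y. Lou, \emph{A scale-invariant approach for sparse signal recovery}, SIAM J. Sci. Comput., 41 (2019), pp. A3649--A3672.

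\bibitem{ROF} L. I. Rudin, S. Osher, and E. Fatemi, \emph{Nonlinear total variation based noise removal algorithms}, Phys. D, 60 (1992), pp. 259--268.

\bibitem{Segre} B. Segre, \emph{Ovals in a finite projective plane}, Canad. J. Math., 7 (1955), pp. 414--416.

\bibitem{SL} L. A. Shepp and B. F. Logan, \emph{The Fourier reconstruction of a head section}, IEEE Trans. Nucl. Sci., 21 (1974), pp. 21--43.

\bibitem{WangGrad} C. Wang, M. Tao, C.-N. Chuah, J. Nagy, and Y. Lou, \emph{Minimizing $L_1$ over $L_2$ norms on the gradient}, Inverse Problems, 38 (2022), 065011.

\bibitem{ZHW} Y. Zhao, Y. Hu, and H. Wang, \emph{A unified fractional regularization framework for sparse recovery}, arXiv:2604.23184, 2026.

\end{thebibliography}

\end{document}
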